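# An index condition at infinity for the well-posedness of parametric vector quasivariational inequalities of the Minty type

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Hung gives well-posedness of parametric generalized vector quasivariational inequalities of the Minty type when the feasible set is compact. We keep its semicontinuity assumptions on the operator and the test sets, and replace compactness by a strictly weaker condition. It restricts only feasible sequences without convergent subsequences. Along a subsequence of each, we require convex Mosco convergent test sets, a kernel asymptotic to $y-x$, and a bounded upper semicontinuous operator of type $(S)_+$. If the subsequence is unbounded, the limit problem must have a nonzero index. This holds whenever one of its Minty solutions lies in a bounded component of its Stampacchia solution set. For solvable problems we obtain well-posedness in the generalized sense and a global error estimate, with no monotonicity assumption. We also give necessary and sufficient conditions in two settings: for weakly pseudomonotone problems with state-independent constraints, and for well-posedness under all continuous perturbations of a single-valued operator in finite dimensions.

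**MSC:** 90C31; 49J40; 49K40; 47H11

**Keywords:** vector quasivariational inequality of the Minty type; well-posedness in the generalized sense; Leray–Schauder degree; Mosco convergence; condition $(S)_+$

## 1 Introduction and preliminaries

Well-posedness was studied for Minty vector variational inequalities by Fang and Huang [1], and for Minty quasivariational inequalities by Lalitha and Bhatia [2]. Hung [3] treated a parametric vector problem with set-valued operators and two constraint maps. His sufficient conditions [3, Theorems 2.6 and 2.9] require a compact feasible set. His characterizations [3, Theorems 2.13 and 2.21] require the diameter, or the Kuratowski measure, of the set of all perturbed approximate solutions to tend to zero. Criteria for related vector problems appear in [4, 5].

On unbounded sets, the usual tools are recession cones and scalarization. They yield boundedness and stability of solution sets under various pseudomonotonicity assumptions [6–9], and stability in nonconvex vector optimization under a recession condition [10]. The results closest in spirit to ours are those of Fan, Jing and Zhong [9] and of Hieu [11]. Hieu shows that a bounded component of the weak solution set of a continuous monotone vector variational inequality in $\mathbb R^n$ is the whole solution set. His proof uses the convexity of the solution sets of the scalarized problems, which is lost without monotonicity.

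We replace compactness by a topological condition that needs no monotonicity. A nonzero index on a bounded open set $U$ forces every distant point to violate the Minty inequality at some point of $\partial U$. The violation grows linearly with the distance and survives perturbation. The resulting Theorem 2.9 contains [3, Theorems 2.6 and 2.9] for normed spaces, because its additional convexity, kernel and $(S)_+$ assumptions concern only sequences that cannot occur under the hypotheses of those theorems.

Degree theory for variational inequalities is classical, as is the homotopy to a reference point [12]. For operators of type $(S)_+$, see [13, 14]. A vector $(S)_+$ condition appears in [15], and [16] reduces vector inequalities to scalar set-valued ones. Our index is an adaptation of these ideas. The contribution is its use to control all approximate Minty solutions of a nonmonotone problem with moving constraints.

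Let $X,Y$ be real normed spaces and $\Gamma,\Lambda$ metric spaces. Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and write $u\not<0$ for $u\notin-\operatorname{int}C$. The space $L(X,Y)$ carries the operator norm, and $\langle z,v\rangle$ denotes the value of $z$ at $v$. The data are a nonempty set $A\subseteq X$, maps $K_1,K_2:A\times\Gamma\to2^A$, a map $T:A\times\Gamma\to2^{L(X,Y)}$ with nonempty values, and continuous maps $Q:L(X,Y)\to L(X,Y)$ and $\eta:A\times A\times\Lambda\to X$. Put
$$E(\gamma)=\{x\in A:x\in K_1(x,\gamma)\}.$$
For $\alpha\in\{\mathrm w,\mathrm s\}$, the problem of [3] is the following.

**(MQVIP$^{\gamma\lambda}$)** Find $x\in E(\gamma)$ such that, for every $y\in K_2(x,\gamma)$,
$$\langle Q(z),\eta(y,x,\lambda)\rangle\not<0 \tag{1.1}$$
holds for some $z\in T(y,\gamma)$ if $\alpha=\mathrm w$, and for all $z\in T(y,\gamma)$ if $\alpha=\mathrm s$.

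The middle type of [3] is discussed in Remark 2.10. We call the family of these problems (MQVIP). A parameter $(\gamma_0,\lambda_0)$ is fixed throughout, and $\Psi$ is the solution set at that parameter.

Fix $e\in\operatorname{int}C$ and put $\varphi(u)=\inf\{t\in\mathbb R:te-u\in C\}$. This function is finite, sublinear and Lipschitz. It satisfies $\varphi(u+te)=\varphi(u)+t$, and $\varphi(u)\ge0$ if and only if $u\not<0$; see [17].

We abbreviate upper and lower semicontinuity to usc and lsc. The map $E$ is *closed at $\gamma_0$* if $\gamma_n\to\gamma_0$, $x_n\in E(\gamma_n)$ and $x_n\to x$ in $X$ imply $x\in E(\gamma_0)$.

**Definition 1.1** For possibly empty convex sets $D_n,D\subseteq X$, we write $D_n\to D$ if

- (M1) $d(y,D_n)\to0$ for every $y\in D$;
- (M2) every bounded sequence $y_k\in D_{n_k}$ with $n_k\to\infty$ has a subsequence converging weakly to a point of $D$.

In reflexive spaces this is Mosco convergence [18]. In finite dimensions every sequence of convex sets has a convergent subsequence, possibly with empty limit [19, Theorem 4.18].

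If $D_n\to D$, then by (M1) the conclusion of (M2) also holds for bounded sequences with $y_k\in D\cup\bigcup_{n\ge k}D_n$. In particular, the constant sequence $D$ converges to $D$.

**Lemma 1.2** ([20]) *Let $U\subseteq X$ be bounded and open. Every continuous $f:\overline U\to X$ with relatively compact range and no fixed point on $\partial U$ has an integer Leray–Schauder degree $\deg(I-f,U)$ with the following properties.*

(i) *For a constant map $a$, the degree is $1$ if $a\in U$ and $0$ if $a\notin\overline U$.*

(ii) *Two such maps $f_0,f_1$ have the same degree if none of the maps $(1-t)f_0+tf_1$, $0\le t\le1$, has a fixed point on $\partial U$.*

**Lemma 1.3** *Let $f$ be as in Lemma 1.2, with values in a convex set $D$. If $x\in D\setminus\partial U$ and $\deg(I-f,U)\ne\deg(I-x,U)$, then there are $y\in D\cap\partial U$ and $s>0$ with $y-x=s(f(y)-y)$.*

*Proof* By Lemma 1.2(ii), $y=(1-t)f(y)+tx$ for some $y\in\partial U$ and $t\in[0,1]$. Then $y\in D$, and the assumptions exclude $t=0$ and $t=1$. Take $s=(1-t)/t$. □

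Section 2 constructs the index and proves the main theorem. It then examines the assumptions through examples and derives the two characterizations.

## 2 Main results

We use the notions of well-posedness from [3].

**Definition 2.1** A sequence $\{(x_n,\gamma_n,\lambda_n)\}$ is *feasible* if $(\gamma_n,\lambda_n)\to(\gamma_0,\lambda_0)$ and $x_n\in E(\gamma_n)$. It is *approximating* if, in addition, there are $\varepsilon_n\in\operatorname{int}C$ with $\varepsilon_n\to0$ such that $x_n$ solves (MQVIP$^{\gamma_n\lambda_n}$) after $\varepsilon_n$ is added to the left side of (1.1).

**Definition 2.2** (MQVIP) is *well-posed in the generalized sense* at $(\gamma_0,\lambda_0)$ if $\Psi\neq\emptyset$ and, for every approximating sequence, $\{x_n\}$ has a subsequence converging to a point of $\Psi$. It is *well-posed* there if $\Psi=\{x_0\}$ and $x_n\to x_0$ for every approximating sequence.

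Let $h_{\mathrm w}(y,\gamma;v)$ be the supremum, and $h_{\mathrm s}(y,\gamma;v)$ the infimum, of $\varphi(\langle Q(z),v\rangle)$ over $z\in T(y,\gamma)$. Define the gap function
$$g(x,\gamma,\lambda)=\max\Big\{0,\ \sup_{y\in K_2(x,\gamma)}\big(-h_\alpha(y,\gamma;\eta(y,x,\lambda))\big)\Big\}\in[0,+\infty].$$
Since $\varphi$ is subadditive, every approximating sequence satisfies
$$g(x_n,\gamma_n,\lambda_n)\le\varphi(\varepsilon_n)\to0. \tag{2.1}$$

To treat both types together, we fix an auxiliary map $S$. If $\alpha=\mathrm w$, let $S(y,\gamma)=Q(T(y,\gamma))$. If $\alpha=\mathrm s$, let $S$ be any map with $\emptyset\ne S(y,\gamma)\subseteq Q(T(y,\gamma))$, for instance a selection. Put
$$h(y,\gamma;v)=\sup_{z\in S(y,\gamma)}\varphi(\langle z,v\rangle).$$
Then $h$ is sublinear in $v$, and $h_\alpha\le h$.

**Definition 2.3** The map $S$ is *regular on* $V\subseteq A$ if

- (S1) its restriction to $V\times\Gamma$ is usc and compact-valued at each point of $V\times\{\gamma_0\}$;
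- (S2) for each bounded $V'\subseteq V$, there is a neighborhood $N$ of $\gamma_0$ such that $S(V'\times N)$ is bounded;
- (S3) if $y_n,y\in V$, $y_n\rightharpoonup y$, $\gamma_n\to\gamma_0$ and $\liminf h(y_n,\gamma_n;y-y_n)\ge0$, then $y_n\to y$.

Condition (S3) is a vector form of $(S)_+$. By (S1), $h$ is usc relative to $V\times\Gamma\times X$ at all points with $\gamma=\gamma_0$. By (S2), $h(y,\gamma;\cdot)$ is Lipschitz, uniformly for $(y,\gamma)\in V'\times N$. If $\dim X<\infty$ and $V$ is closed, then (S1) implies (S2) and (S3).

For a convex set $D\subseteq A$, the Stampacchia and Minty solution sets on $D$ are
$$Z(D)=\{x\in D:h(x,\gamma_0;y-x)\ge0\ \ \forall y\in D\},$$
$$M(D)=\{x\in D:h(y,\gamma_0;y-x)\ge0\ \ \forall y\in D\}.$$
We call $D$ *admissible* if $S$ is regular on $D$ and the constant sequence $D$ converges to $D$.

The first lemma shows that, away from $Z(D)$, finitely many points supply descent directions for all nearby problems.

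**Lemma 2.4** *Let $D_n\to D\ne\emptyset$, put $V_k=D\cup\bigcup_{n\ge k}D_n$, and let $S$ be regular on $V_1$. Let $W\subseteq X$ be closed, bounded and disjoint from $Z(D)$. Then there are $k\in\mathbb N$, $\delta>0$, points $w_1,\dots,w_m\in D$ and continuous functions $\theta_i:X\to[0,1]$ with sum $1$, such that $f=\sum_i\theta_iw_i$ satisfies*
$$h(y,\gamma;f(y)-y)\le-\delta\quad\text{whenever } y\in W\cap V_k,\ d(\gamma,\gamma_0)<\delta. \tag{2.2}$$

*Proof* Call $w\in D$ an *$r$-descent point for* $u\in X$ if
$$h(y,\gamma;w-y)<-r\quad\text{whenever } y\in V_1,\ \|y-u\|<r,\ d(\gamma,\gamma_0)<r.$$
Such a point is also an $r'$-descent point for $u'$ when $0<r'\le r-\|u-u'\|$. Let $\rho(u)$ be the supremum of those $r\in(0,1]$ for which $u$ has an $r$-descent point, with $\rho(u)=0$ if there are none. Then $\rho$ is $1$-Lipschitz. By the upper semicontinuity of $h$, it is positive on $D\setminus Z(D)$.

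We claim that, for some $k$ and some nonempty finite $F\subseteq D$, every point of $W\cap V_k$ has a $1/k$-descent point in $F$. Suppose not, and start with any singleton $F_1\subseteq D$. Given $F_k$, choose $u_k\in W\cap V_k$ with no $1/k$-descent point in $F_k$. Then enlarge $F_k$ to a finite set $F_{k+1}\subseteq D$ such that

(a) $d(u,F_{k+1})\le d(u,D)+1/k$ for all $u$ in the compact set $\operatorname{conv}\{u_1,\dots,u_k\}$;

(b) if $\rho(u_k)>0$, then $F_{k+1}$ contains a $\rho(u_k)/2$-descent point for $u_k$.

Along some infinite set $J$ of indices, $u_k\rightharpoonup\bar u\in D$. Mazur's theorem gives $d(\bar u,\operatorname{conv}\{u_1,\dots,u_k\})\to0$. By (a), there are therefore $p_k\in F_k$ with $p_k\to\bar u$. Since $p_k$ is not a $1/k$-descent point for $u_k$, there are $y_k\in V_1$ and $\gamma_k\in\Gamma$ with
$$\|y_k-u_k\|<1/k,\qquad d(\gamma_k,\gamma_0)<1/k,\qquad h(y_k,\gamma_k;p_k-y_k)\ge-1/k.$$
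By (S2), $\liminf h(y_k,\gamma_k;\bar u-y_k)\ge0$. By (S3), $y_k\to\bar u$ along $J$, and hence $u_k\to\bar u$ along $J$. Thus $\bar u\in W\cap D$ and $\bar\rho:=\rho(\bar u)>0$.

Fix $k\in J$ with $\|u_k-\bar u\|<\bar\rho/4$. The point given by (b) is a $3\bar\rho/8$-descent point for $u_k$. For large $j\in J$ we have $\|u_j-u_k\|<\bar\rho/4$, so this point is a $\bar\rho/8$-descent point for $u_j$, and it belongs to $F_j$. This contradicts the choice of $u_j$ once $1/j\le\bar\rho/8$. The claim follows.

Write $F=\{w_1,\dots,w_m\}$, $\delta=1/k$ and $P=W\cap V_k$. If $P=\emptyset$, take $f\equiv w_1$. Otherwise, let $O_i$ be the union of the open $\delta$-balls centered at those points of $P$ for which $w_i$ is a $\delta$-descent point. These open sets cover $\overline P$. Take the functions $\min\{1,d(\cdot,X\setminus O_i)\}$ and add $d(\cdot,P)$ to the first of them. Their sum is now positive on $X$, and dividing by it defines the $\theta_i$. For $y\in P$, the inequality $\theta_i(y)>0$ implies $y\in O_i$. Hence (2.2) follows from the convexity of $h(y,\gamma;\cdot)$. □

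**Definition 2.5** Let $D\subseteq A$ be convex and let $U\subseteq X$ be bounded and open. A *descent map* for $(D,U)$ is a continuous map $f$ from $\overline U$ into the convex hull of finitely many points of $D$ such that
$$h(y,\gamma_0;f(y)-y)<0\quad\text{for all }y\in D\cap\partial U.$$
If such a map exists, we put $\operatorname{ind}(D,U)=\deg(I-f,U)$. We also put $\operatorname{ind}(\emptyset,U)=0$.

A descent map has no fixed point on $\partial U$, because $h(y,\gamma_0;0)=0$. Convex combinations of descent maps are descent maps, so the index does not depend on $f$. For admissible $D$, the index is defined exactly when $Z(D)\cap\partial U=\emptyset$. Necessity is immediate, and sufficiency is Lemma 2.4 with $D_n=D$ and $W=\partial U$.

**Lemma 2.6** *Let $D$ be admissible.*

(i) *$M(D)\subseteq Z(D)$, and every bounded sequence in $Z(D)$ has a subsequence converging in norm to a point of $Z(D)$.*

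(ii) *Let $a\in M(D)$, and let $U$ be bounded and open with $Z(D)\cap\partial U=\emptyset$. Then $\operatorname{ind}(D,U)$ equals $1$ if $a\in U$, and $0$ otherwise.*

(iii) *If a point of $M(D)$ lies in a bounded connected component of $Z(D)$, then $\operatorname{ind}(D,U)=1$ for some bounded open set $U$.*

*Proof* (i) Let $a\in M(D)$ and $y\in D$. For $0<t\le1$, positive homogeneity gives $h(a+t(y-a),\gamma_0;y-a)\ge0$. Letting $t\downarrow0$ and using upper semicontinuity, we obtain $a\in Z(D)$.

Now let $\{x_n\}\subseteq Z(D)$ be bounded. Along a subsequence, $x_n\rightharpoonup x\in D$. Since $h(x_n,\gamma_0;x-x_n)\ge0$, condition (S3) gives $x_n\to x$. Upper semicontinuity then gives $x\in Z(D)$.

(ii) By (i), $a\notin\partial U$. Let $f$ be a descent map. If the assertion failed, Lemma 1.3 would give $y\in D\cap\partial U$ and $s>0$ with
$$h(y,\gamma_0;y-a)=s\,h(y,\gamma_0;f(y)-y)<0.$$
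This contradicts $a\in M(D)$.

(iii) By (i), $Z(D)$ is closed and locally compact, and the given component $P$ is compact. Choose a compact neighborhood $N$ of $P$ in $Z(D)$. In a compact Hausdorff space, each component is the intersection of the clopen sets containing it [21, Theorem 6.1.23]. Hence some clopen subset $N'$ of $N$ contains $P$ and misses the boundary of $N$ in $Z(D)$.

The set $N'$ is compact and is open in $Z(D)$. It therefore has positive distance from the closed set $Z(D)\setminus N'$. Apply (ii) to $U=\{x:d(x,N')<r\}$ with $r>0$ small. □

**Lemma 2.7** *Let $D_n\to D$, let $S$ be regular on $D\cup\bigcup_nD_n$, and let $U$ be bounded and open with $Z(D)\cap\partial U=\emptyset$.*

(i) *For large $n$, the index $\operatorname{ind}(D_n,U)$ is defined and equals $\operatorname{ind}(D,U)$.*

(ii) *If $\operatorname{ind}(D,U)\ne0$, there are $c>0$ and a neighborhood $N$ of $\gamma_0$ with the following property. For all large $n$ and every $x\in D_n\setminus\overline U$, some $y\in D_n\cap\partial U$ satisfies*
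$$h(y,\gamma;y-x)\le-c\|y-x\|\quad\text{for all }\gamma\in N.$$

*Proof* If $D=\emptyset$, then (M2) gives $D_n\cap\overline U=\emptyset$ for large $n$. Either $D_n$ is empty or any constant map into $D_n$ is a descent map, so the index is $0$.

Let $D\ne\emptyset$, and take $f=\sum_i\theta_iw_i$ and $\delta$ from Lemma 2.4 with $W=\partial U$. By (M1), choose $w_{i,n}\in D_n$ with $w_{i,n}\to w_i$, and put $f_n=\sum_i\theta_iw_{i,n}$. Then $f_n\to f$ uniformly. By (2.2) and (S2), there is a neighborhood $N$ of $\gamma_0$ such that, for large $n$,
$$h(y,\gamma;f_n(y)-y)\le-\delta/2\qquad(y\in D_n\cap\partial U,\ \gamma\in N). \tag{2.3}$$
In particular, $f_n$ is a descent map for $(D_n,U)$.

The map $f$ has relatively compact range and no fixed point on $\partial U$, so $\inf_{y\in\partial U}\|y-f(y)\|>0$. Lemma 1.2(ii) thus applies to $f$ and $f_n$ for large $n$. This proves (i).

For (ii), let $\beta>0$ bound $\|f_n(y)-y\|$ for all $y\in\partial U$ and all large $n$. If $x\in D_n\setminus\overline U$, then $\deg(I-x,U)=0\ne\deg(I-f_n,U)$. Lemma 1.3 gives $y\in D_n\cap\partial U$ with $y-x=s(f_n(y)-y)$, and necessarily $s\ge\|y-x\|/\beta$. By (2.3), the assertion holds with $c=\delta/(2\beta)$. □

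**Definition 2.8** A feasible sequence is *divergent* if $\{x_n\}$ has no norm convergent subsequence. A feasible sequence is *tame with limit set* $D\subseteq A$ if the sets $D_n=K_2(x_n,\gamma_n)$ satisfy the following conditions:

- (T1) the $D_n$ are convex, $D_n\to D$, and $S$ is regular on $D\cup\bigcup_nD_n$;
- (T2) $d(x_n,D_n)=o(1+\|x_n\|)$;
- (T3) for each $R>0$, $\|\eta(y,x_n,\lambda_n)-(y-x_n)\|=o(1+\|x_n\|)$, uniformly for $y\in D_n$ with $\|y\|\le R$.

The limit set of a tame sequence is admissible, and every subsequence is tame with the same limit set. We can now state the main theorem.

**Theorem 2.9** *Assume that $\Psi\ne\emptyset$ and that*

(i) *$E$ is closed at $\gamma_0$;*

(ii) *$K_2$ is lsc at each point of $E(\gamma_0)\times\{\gamma_0\}$;*

(iii) *at each point of $K_2(E(\gamma_0),\gamma_0)\times\{\gamma_0\}$, the map $T$ is usc and compact-valued if $\alpha=\mathrm w$, and lsc if $\alpha=\mathrm s$;*

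(iv) *every divergent feasible sequence has a tame subsequence that either is bounded or has a limit set $D$ with $\operatorname{ind}(D,U)\ne0$ for some bounded open set $U$.*

*Then $\Psi$ is compact and (MQVIP) is well-posed in the generalized sense at $(\gamma_0,\lambda_0)$. It is well-posed if $\Psi$ is a singleton. Moreover, for every $r>0$ there are $\kappa,\xi>0$ such that*
$$d(x,\Psi)\le r+\kappa\,g(x,\gamma,\lambda) \tag{2.4}$$
*for all $x\in E(\gamma)$, whenever $d(\gamma,\gamma_0)\le\xi$ and $d(\lambda,\lambda_0)\le\xi$.*

*The index condition in (iv) holds whenever a point of $M(D)$ lies in a bounded component of $Z(D)$.*

*Proof* The last assertion is Lemma 2.6(iii). For the others, we first prove the following claim: if a feasible sequence satisfies
$$g_n:=g(x_n,\gamma_n,\lambda_n)=o(1+\|x_n\|), \tag{2.5}$$
then $\{x_n\}$ has a subsequence converging to a point of $\Psi$.

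*Step 1: norm cluster points are solutions.* Suppose that $x_n\to x$ along a subsequence. Then $g_n\to0$ along it, and $x\in E(\gamma_0)$ by (i). Let $y\in K_2(x,\gamma_0)$. By (ii), there are $y_n\in K_2(x_n,\gamma_n)$ with $y_n\to y$. Hence
$$v_n:=\eta(y_n,x_n,\lambda_n)\to v:=\eta(y,x,\lambda_0).$$

If $\alpha=\mathrm w$, choose $z_n\in T(y_n,\gamma_n)$ with $\varphi(\langle Q(z_n),v_n\rangle)\ge-g_n-1/n$. By (iii), a subsequence of $\{z_n\}$ converges to some $z\in T(y,\gamma_0)$, and $\varphi(\langle Q(z),v\rangle)\ge0$.

If $\alpha=\mathrm s$, every $z\in T(y,\gamma_0)$ is a limit of points $z_n\in T(y_n,\gamma_n)$. These satisfy $\varphi(\langle Q(z_n),v_n\rangle)\ge-g_n$, so again $\varphi(\langle Q(z),v\rangle)\ge0$. In both cases $x\in\Psi$.

*Step 2: the sequence is not divergent.* Suppose it is, and pass to the tame subsequence given by (iv). By (T2), choose $x_n'\in D_n$ with $\|x_n-x_n'\|=o(1+\|x_n\|)$. For every bounded sequence $y_n\in D_n$ we have
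$$h(y_n,\gamma_n;\eta(y_n,x_n,\lambda_n))\ge h_\alpha(y_n,\gamma_n;\eta(y_n,x_n,\lambda_n))\ge-g_n.$$
Together with (T3), (S2) and (2.5), this yields
$$\liminf_{n\to\infty}\frac{h(y_n,\gamma_n;y_n-x_n')}{1+\|x_n\|}\ge0. \tag{2.6}$$
The same holds along any further subsequence.

Suppose first that $\{x_n\}$ is bounded. By (M2), we may assume that $x_n'\rightharpoonup x\in D$. By (M1), choose $w_n\in D_n$ with $w_n\to x$, and put $y_n=(x_n'+w_n)/2\in D_n$. Then $y_n\rightharpoonup x$ and $y_n-x_n'=w_n-y_n$. From (2.6) and (S2) we obtain
$$\liminf h(y_n,\gamma_n;x-y_n)\ge0.$$
By (S3), $y_n\to x$. Thus $x_n'=2y_n-w_n\to x$ and $x_n\to x$, contrary to divergence.

Suppose next that $\{x_n\}$ is unbounded. We may assume that $\|x_n\|\to\infty$, so that $\|x_n'\|/\|x_n\|\to1$. Take $U$ from (iv). For large $n$ we have $x_n'\notin\overline U$, and Lemma 2.7(ii) gives $y_n\in D_n\cap\partial U$ with
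$$h(y_n,\gamma_n;y_n-x_n')\le-c\|y_n-x_n'\|.$$
Since $\{y_n\}$ is bounded, the lower limit in (2.6) is at most $-c$. This contradiction completes Step 2 and proves the claim.

*Step 3: conclusions.* Applied to sequences in $\Psi$ with constant parameters, the claim shows that $\Psi$ is compact. By (2.1), it also gives well-posedness in the generalized sense. If $\Psi=\{x_0\}$, applying it to every subsequence of an approximating sequence gives $x_n\to x_0$.

Finally, suppose that (2.4) fails for some $r>0$. Taking $\kappa=n$ and $\xi=1/n$, we obtain a feasible sequence with $d(x_n,\Psi)>r+ng_n$. For any fixed $a\in\Psi$, we have $g_n\le\|x_n-a\|/n$, so (2.5) holds. The claim then contradicts $d(x_n,\Psi)>r$. □

**Remark 2.10**

(i) Theorem 2.6 of [3] assumes that $E$ is usc at $\gamma_0$ with $E(\gamma_0)$ compact. Theorem 2.9 of [3] assumes that $A$ is compact and $K_1$ is closed on $A\times\{\gamma_0\}$. In either case our condition (i) holds and no feasible sequence is divergent. Condition (iv) is then vacuous, so we recover both results with arbitrary $\eta$ and without convexity.

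(ii) We read the middle type of [3] as asking for one operator $z$ that belongs to $T(y,\gamma)$ and satisfies (1.1) for all $y\in K_2(x,\gamma)$. If this problem is solvable at $(\gamma_0,\lambda_0)$, our hypotheses for $\alpha=\mathrm w$ make it well-posed in the generalized sense. Indeed, its approximating sequences are approximating for $\alpha=\mathrm w$, so a subsequence converges to some $x\in E(\gamma_0)$. If $K_2(x,\gamma_0)$ is empty, $x$ is a solution. Otherwise, conditions (ii) and (iii) give a convergent subsequence of the associated operators $z_n$. As in Step 1, its limit belongs to $T(y,\gamma_0)$ and satisfies (1.1) for every $y\in K_2(x,\gamma_0)$.

(iii) Suppose that $\dim X<\infty$, $A$ is closed, $K_1\subseteq K_2$, $K_2$ has convex values, $\eta(y,x,\lambda)=y-x$, and (S1) holds on $A$. Then every feasible sequence has a tame subsequence. In condition (iv), only the index remains to be checked.

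In the examples below, $A=X$, $Q$ is the identity, $K_1=K_2=K$, and $T=S$ is single-valued. The data do not depend on the parameters, and $\eta=y-x$ unless stated otherwise. In the first example Theorem 2.9 applies, although the feasible set is not even locally compact.

**Example 2.11** Let $X=\ell^2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Let $B$ be a compact linear operator on $X$ with no real eigenvalue in $[1,\infty)$. Writing a dot for the inner product, put
$$\langle T(y),v\rangle=\exp(-\|y\|^2)\,\big(y\cdot v,\ (y-By)\cdot v\big), \tag{2.7}$$
and let $K(x)=\{y:\|y\|\le1+\|x\|\}$. Then $E(\gamma)=X$.

If $y_n\rightharpoonup y$, both $y_n\cdot(y-y_n)$ and $(y_n-By_n)\cdot(y-y_n)$ equal $-\|y-y_n\|^2+o(1)$. Hence (S3) holds, and $T$ is regular on $X$. Every feasible sequence has a tame subsequence, with limit set $X$ in the unbounded case.

A point $x$ lies in $Z(X)$ exactly when $0\in\operatorname{conv}\{x,x-Bx\}$, which forces $x=0$. The first component of (2.7) shows that $0\in M(X)$. Since each $x$ is interior to $K(x)$, Lemma 2.6(i) also gives $\Psi=\{0\}$. The problem is therefore well-posed.

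The operator need not be *weakly pseudomonotone*, which means that $\langle T(x),y-x\rangle\not<0$ implies $\langle T(y),y-x\rangle\not<0$. For $By=(2y_1-y_2,\,y_1+2y_2,\,0,\dots)$, this implication fails at $x=(-2,-2,0,\dots)$ and $y=(-1,-2,0,\dots)$.

The next example shows that the bounded component of $Z(D)$ cannot be replaced by a bounded component of $M(D)$, even when the Minty solution is unique.

**Example 2.12** Use (2.7) on $X=\mathbb R^2$, with $K\equiv X$ and $B(s,r)=(2s,s+2r)$. Then $(I-B)(s,r)=-(s,s+r)$, and $Z(X)$ is the vertical axis.

For $x=(0,t)$ with $t\ne0$, take $y=(-2t/5,t/2)$ and $v=y-x$. The two inner products in (2.7) are $-9t^2/100$ and $-11t^2/100$. Hence $\Psi=M(X)=\{0\}$.

Now let $x_n=(n,0)$, $y=(s,r)$ and $v=y-x_n$. The two inner products are
$$\|y\|^2-ns\qquad\text{and}\qquad ns-\|y\|^2-sr.$$
If both are negative, then $0<s\le3\|y\|^2/(2n)$. Their sum is $-sr$, so the larger one is at least $-3\|y\|^3/(4n)$. Since $\|y\|^3\exp(-\|y\|^2)\le1$, the unbounded sequence $\{x_n\}$ is approximating, with $\varepsilon_n=e/n$.

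Conditions on the limit sets and on the kernel are needed even for strongly monotone operators.

**Example 2.13** Let $X=Y=\mathbb R$, $C=\mathbb R_+$ and $T(y)=y$.

First take $K(x)=[x-(1+x^2)^{-1},\infty)$. Then $\Psi=Z(K(0))=\{0\}$, but $y(y-n)\ge-n/(1+n^2)$ on $K(n)$. The sequence $x_n=n$ is approximating and tame. Its limit set is empty and so has index $0$.

Next take $K\equiv\mathbb R$ and $\eta=(y-x)/(1+x^4)$. Again $\Psi=\{0\}$ and $x_n=n$ is approximating. This time only (T3) fails.

Condition (S3) cannot be omitted either.

**Example 2.14** Let $X=\ell^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $K\equiv X$ and $\langle T(y),v\rangle=\sum_ky_kv_k/k$. Conditions (S1) and (S2) hold, and $M(X)=Z(X)=\{0\}$. Let $x_n$ be $n^{1/4}$ times the $n$th unit vector. Then $\langle T(y),y-x_n\rangle\ge-1/(4\sqrt n)$ for all $y$, so $\{x_n\}$ is an unbounded approximating sequence.

The index can be computed without solving any limit problem. In the next theorem, one solution of the original problem determines it.

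**Theorem 2.15** *Let $X$ be reflexive, $A$ closed, $A\times\Gamma$ connected and $\eta(y,x,\lambda)=y-x$. Assume that condition (iii) of Theorem 2.9 holds and that $S$ is regular on $A$. Let $K_1=K_2=K$ have nonempty closed convex values, and suppose that*

(a) *$K(x_n,\gamma_n)\to K(x,\gamma)$ whenever $(x_n,\gamma_n)\to(x,\gamma)$;*

(b) *every feasible sequence has a subsequence along which $K(x_n,\gamma_n)$ converges (this is automatic if $\dim X<\infty$);*

(c) *there is a bounded open set $U$ meeting $\Psi$ such that $Z(D)\cap\partial U=\emptyset$ whenever $D$ is a value of $K$, or a limit of $K(x_n,\gamma_n)$ along a feasible sequence with $\|x_n\|\to\infty$.*

*Then all conclusions of Theorem 2.9 hold.*

*Proof* Conditions (i) and (ii) of Theorem 2.9 follow from (a). By (b), every feasible sequence has a tame subsequence that is bounded or satisfies $\|x_n\|\to\infty$.

By (a), (c) and Lemma 2.7(i), the function $(x,\gamma)\mapsto\operatorname{ind}(K(x,\gamma),U)$ is continuous and integer-valued on $A\times\Gamma$. It is therefore constant. A point $a\in\Psi\cap U$ belongs to $M(K(a,\gamma_0))$, because $h_\alpha\le h$. By Lemma 2.6(ii), the constant is $1$. Lemma 2.7(i) now gives $\operatorname{ind}(D,U)=1$ for all the limit sets in (c), so (iv) holds. □

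If the constraints do not depend on $x$, the only limit problem is the unperturbed one. This gives our first characterization.

**Theorem 2.16** *Let $X$ be reflexive and $\eta(y,x,\lambda)=y-x$. Let $K_1=K_2=K(\gamma)$ have closed convex values, with $K(\gamma_n)\to D:=K(\gamma_0)$ whenever $\gamma_n\to\gamma_0$. Assume that condition (iii) of Theorem 2.9 holds and that $S$ is regular on $A$. If a point of $\Psi$ lies in a bounded component of $Z(D)$, then all conclusions of Theorem 2.9 hold.*

*If $Z(D)\subseteq\Psi$, the following statements are equivalent:*

(a) *(MQVIP) is well-posed in the generalized sense at $(\gamma_0,\lambda_0)$;*

(b) *$\Psi$ is nonempty and bounded;*

(c) *$\Psi$ has a nonempty bounded component.*

*Under the same inclusion, well-posedness is equivalent to unique solvability, and also to the existence of an isolated point of $\Psi$.*

*Proof* Conditions (i) and (ii) of Theorem 2.9 follow from (M2) and (M1), respectively. Every feasible sequence is tame with limit set $D$, and $\Psi\subseteq M(D)$. The first assertion thus follows from Theorem 2.9.

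Suppose that $Z(D)\subseteq\Psi$. By Lemma 2.6(i), $\Psi=M(D)=Z(D)$, so (c) implies (a). Every sequence in $\Psi$ is approximating, so (a) implies (b). Clearly (b) implies (c).

Finally, let $a$ be isolated in $\Psi$. Choose an open ball $U$ centered at $a$ with $\Psi\cap\overline U=\{a\}$. Lemma 2.6(ii) gives $\operatorname{ind}(D,U)=1$, whereas a second solution would give $\operatorname{ind}(D,U)=0$. Hence $\Psi=\{a\}$, and the problem is well-posed by the first assertion. The remaining implications are immediate. □

**Remark 2.17** If $Q$ is the identity and $T$ is single-valued, the inclusion $Z(D)\subseteq\Psi$ holds whenever $T(\cdot,\gamma_0)$ is weakly pseudomonotone. No monotonicity is required of its scalarizations or of the perturbed operators. In this setting, Theorem 2.16 replaces the tests on perturbed approximate solution sets in [3, Theorems 2.13 and 2.21] by a test on $\Psi$ alone.

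We do not claim that the index condition is necessary in general. In finite dimensions, an asymptotic argument of the kind used in [6, 7, 10] gives an exact criterion, provided that all continuous perturbations of the operator are allowed. Call $(D,\omega)$ a *pair at infinity* if, along some feasible sequence,
$$\|x_n\|\to\infty,\qquad x_n/\|x_n\|\to\omega,\qquad K_2(x_n,\gamma_n)\to D.$$

**Theorem 2.18** *Let $\dim X<\infty$, let $A$ be closed, let $Q$ be the identity, and let $\eta(y,x,\lambda)=y-x$. Assume that $T$ is single-valued and continuous, $K_2$ has convex values, $\Psi\ne\emptyset$, and conditions (i) and (ii) of Theorem 2.9 hold. The following statements are equivalent:*

(a) *for every continuous $\widetilde T:A\times\Gamma\times[0,1]\to L(X,Y)$ with $\widetilde T(\cdot,\cdot,0)=T$, the problem with operator $\widetilde T$ is well-posed in the generalized sense at $((\gamma_0,0),\lambda_0)$;*

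(b) *for every pair at infinity $(D,\omega)$, some $y\in D$ satisfies $\langle T(y,\gamma_0),\omega\rangle\in\operatorname{int}C$.*

*Proof* Assume (b), and suppose that an approximating sequence for $\widetilde T$, with parameters $((\gamma_n,t_n),\lambda_n)$, is unbounded. A subsequence generates a pair at infinity $(D,\omega)$. Take $y$ from (b), and choose $y_n\in K_2(x_n,\gamma_n)$ with $y_n\to y$. Then
$$\frac{\langle\widetilde T(y_n,\gamma_n,t_n),y_n-x_n\rangle+\varepsilon_n}{\|x_n\|}\to-\langle T(y,\gamma_0),\omega\rangle\in-\operatorname{int}C,$$
a contradiction. Approximating sequences are therefore bounded, and Step 1 in the proof of Theorem 2.9 gives (a).

Conversely, let a feasible sequence generate a pair $(D,\omega)$ that violates (b). Then $\varphi(-\langle T(y,\gamma_0),\omega\rangle)\ge0$ for all $y\in D$. Choose a linear functional $p$ with $p(\omega)=1$. For each $k\in\mathbb N$ and all sufficiently large $n$,
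$$\varphi(\langle T(y,\gamma_n),y-x_n\rangle)+\frac{p(x_n-y)}k\ge0\quad\text{for all } y\in K_2(x_n,\gamma_n)\text{ with }\|y\|\le k. \tag{2.8}$$
Otherwise, a subsequence of violating points would converge to some $y\in D$. Dividing by $\|x_n\|$ would give $\varphi(-\langle T(y,\gamma_0),\omega\rangle)+1/k\le0$, which is impossible.

Choose an increasing sequence $\{n_k\}$ such that (2.8) holds with $n=n_k$, and define
$$\langle\widetilde T(y,\gamma,t),v\rangle=\max\{0,1-t\|y\|\}\,\big(\langle T(y,\gamma),v\rangle-t\,p(v)e\big).$$
This map is continuous and equals $T$ at $t=0$. At $t=1/k$ it vanishes for $\|y\|\ge k$. By (2.8), $x_{n_k}$ is therefore an exact solution at the parameter $((\gamma_{n_k},1/k),\lambda_{n_k})$. These solutions form an unbounded approximating sequence, so (a) fails. □
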